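# Minimax Joint Regret on Every Graph with Byzantine Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed online convex optimization when part of the network lies. Agents are connected in a graph, an adversary activates one of them per round, and messages travel one hop per round. The adversary also controls $f$ unknown links, behind which there may be any number of Byzantine agents. Delete at most $f$ links, add up one plus the diameter of each remaining component, and let $\kappa_f$ be the largest possible total. Our main result is that, for every graph, every $f$ and every horizon $T$, the minimax joint regret is $\min\{T,\sqrt{\kappa_fT}\}$ up to polylogarithmic factors. The lower bound uses only links that are known to be cut, so lies do essentially no more harm than silence. The upper bound needs no high connectivity, honest majority or cryptography. It is attained by one deterministic protocol, which does not know $f$ and gives every honest connected subgraph its own regret guarantee. That protocol uses long messages. With $b$-bit messages in dimension $d$, we obtain regret $\tilde O(\sqrt{(f+1)(D+d/b)T})$ on every graph of diameter $D$, and the minimax rate on every tree once $b\ge d$.

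## 1 Introduction

We consider online convex optimization (OCO) in a network whose agents share gradients in order to learn faster. Sharing has two drawbacks. Information from far away arrives late, and it may be false, because a sensor has failed or a relay has been taken over. Van der Hoeven, Hadiji and van Erven (2022) showed how a network can learn whose gradients are worth waiting for. We determine how well it can do when it must also learn whose gradients to believe.

In their setting, $N$ agents form a connected graph $\mathcal G$. In round $t\le T$ an adversary activates an agent $I_t$. This agent predicts $w_t\in\mathcal W\subseteq\mathbb R^d$ and observes a subgradient $g_t$ of a convex loss $\ell_t$ at $w_t$. Every agent then sends messages to its neighbors. The regret of a subgraph $H$ is
$$R_H(u)=\sum_{t:\,I_t\in H}\big(\ell_t(w_t)-\ell_t(u)\big),$$
and $T_H$ is the number of terms in this sum. The *joint regret* is $R_{\mathcal G}(u)$. Write $D(H)$ for the diameter of $H$. Up to logarithms and an encoding cost, their main theorem bounds
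$$\sum_jR_{H_j}(u_j)\quad\text{by}\quad\sum_j\|u_j\|\sqrt{(1+D(H_j))\,T_{H_j}}\tag{1}$$
for every partition of the active agents into subgraphs $H_j$ from a given collection.

The bound (1) controls only a sum, and it assumes that all messages are truthful. To see the difficulty in dropping this assumption, take a large star. In odd rounds a new leaf is activated and observes the gradient $e_1$. In even rounds one faulty leaf reports $-e_1$. Each honest leaf acts once, so it must rely on pooled gradients, yet the pooled sum carries no signal. In a general graph a faulty relay can also impersonate a whole region. Reliable communication between all agents is then impossible unless the connectivity exceeds twice the number of faults (Dolev, 1982).

Call a connected subgraph $H$, not necessarily induced, *honest* if its agents follow the protocol and its links deliver messages unchanged. Everything outside $H$ may behave arbitrarily. Let $\partial H$ be the set of links that touch $H$ without belonging to it, and let $f(H)=|\partial H|$. Define
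$$\kappa(H)=\sum_{\text{components }C\text{ of }H}\big(1+D(C)\big),\qquad \kappa_f(H)=\max_{|X|\le f}\kappa(H-X),$$
where $X$ ranges over sets of links. Theorem 2 gives a single protocol for which
$$R_H(u)=\tilde O\Big(\sqrt{\kappa_{f(H)}(H)\,T_H}\Big)\qquad\text{for every honest }H\text{ and every }u\in\mathcal W.\tag{2}$$
No collection of candidate subgraphs is needed. Apart from logarithms, the rest of the network enters (2) only through the number of links that attach it to $H$. For example, two stars joined by a long path each get regret $\tilde O(\sqrt{T_H})$, even if the path and the other star are hostile.

Summing (2) over components and proving a matching lower bound, we find in Theorem 6 that
$$\text{minimax joint regret with }f\text{ corrupted links}=\tilde\Theta\Big(\min\big\{T,\sqrt{\kappa_f(\mathcal G)\,T}\big\}\Big)\tag{3}$$
for every graph. How faults interact with delays depends strongly on the graph, as these examples show (see Appendix D).

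| Graph | $\kappa_f$ |
|---|---|
| Any graph of diameter $D$ | $O((f+1)D)$ |
| More than $f$ paths of length $L$ joined at one end | $\Theta((f+1)L)$ |
| $n\times n$ grid, $f\le n^2$ | $\Theta(n+f)$ |
| Complete graph, $f\le\binom N2$ | $\Theta(1+f/N)$ |

Thus a grid keeps its fault-free rate, up to logarithms, with $\sqrt N$ Byzantine agents in arbitrary positions, although its connectivity is constant.

**Approach and Organization of the Paper.** Section 2 introduces an algorithm on a tree of clusters in which each cluster has a limited amount of credit with its parent. A liar can do no more damage than its credit. An honest cluster that exhausts its credit pays for leaving with the winnings of a comparator-adaptive bet. Section 3 embeds such trees in an arbitrary graph, so that the credit exposed to faults is governed by $\kappa_f$. Section 4 proves optimality and treats $b$-bit messages. Longer proofs are in the appendices.

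### 1.1 Related Work

**Decentralized Online Learning.** Adversarial activations are studied by Cesa-Bianchi et al. (2020), Hsieh et al. (2022) and van der Hoeven et al. (2022), always with truthful messages. Yang et al. (2026) study limited communication for the different objective of collective regret, where one prediction is evaluated on the losses of all agents.

**Byzantine Online Optimization.** Dong et al. (2023) show that gradient descent with a broad class of robust aggregation rules has linear regret when one shared prediction is evaluated on all honest losses. Sahoo et al. (2021) obtain sublinear regret for a reweighted objective. Liu et al. (2025) consider attacked links with zeroth-order feedback. To our knowledge, no earlier work determines the minimax regret of a given graph under Byzantine faults.

**Collaborative Learning.** Awerbuch and Kleinberg (2005) protect unknown coalitions of honest users in a bandit problem. Closest to (2) is Christiano (2016), who bounds the regret of every set of honest users in prediction with expert advice. His users share a public bulletin board, so there are no delays and no dishonest relays. He asks how to exploit side information such as friendships between users. The idea of capping a participant's influence appears in Resnick and Sami (2007). Measuring an attack by the number of links between honest and dishonest users is standard in Sybil defense (Yu et al., 2006).

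**Fault-Tolerant Networks.** Dwork et al. (1988) and Upfal (1994) design sparse networks in which most agents communicate reliably. We cannot choose the network, and we must control delays. Our channels use the path-flooding method of Dolev (1982) and Upfal (1994). Our random hierarchies follow the approach of Bartal (1996) and Räcke (2008).

**Comparator-Adaptive Algorithms.** Our base learner is from Cutkosky and Orabona (2018), and our projection step is from Cutkosky (2020). Combining learners by exploiting their small regret at the origin is due to Cutkosky (2019), and it underlies (1). Zhang et al. (2022) use a recursive combination similar to the one in our Lemma 3.

### 1.2 Further Assumptions and Notation

The graph is simple, $N\ge2$, and the agents know $\mathcal G$ and $T$. The domain $\mathcal W$ is closed and convex, contains $0$, and lies in the Euclidean unit ball. Gradients satisfy $\|g_t\|\le1$, so $R_H(u)\le2T_H$ always. An agent may send different messages to different neighbors. Message length is unrestricted except in Theorem 8. The adversary is adaptive and sees the state of every agent.

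We write $a\lesssim a'$ if $a\le c\ln^c(2NT)\,a'$ for a universal constant $c$. In Theorem 8 and its proof, the logarithm is $\ln(2dNT)$. We use the word *links* for $\mathcal G$, and *nodes* and *edges* for auxiliary trees.

## 2 A Credit-Limited Algorithm on a Tree

Fix a rooted tree whose leaves are agents and whose height is at most $h$, where $1\le h=O(\ln N)$. The tree need not be a subgraph of $\mathcal G$. Each node $v$ is run by an agent called its *host*, and leaves host themselves. Node $v$ has an integer delay $\tau_v\ge1$, which is at most polynomial in $NT$ and at most the delay of its parent. It communicates with each child over a *channel* that takes at most $\tau_v$ rounds.

Copies of the algorithm will be chained, so it has the following interface. The active leaf is given a suggestion $y_t\in\mathcal W$ and outputs $w_t\in\mathcal W$. It then receives $g_t$ and hands back a gradient $g_t'$ with $\|g_t'\|\le1$.

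Let $L_v$ be the least power of two with $L_v\ge2h\tau_v$. Choose $M=O(\ln 2NT)$ such that $2^M$ is at least $T$ and every $L_v$. The *blocks* of $v$ are the dyadic intervals of length $L_v$ in $[1,2^M]$. Given a parameter $\beta$, the *credit* of $v$ is $B_v=\beta L_v$.

In each block, a node sends one *advice* vector to its children and one *report* to its parent. Both lie in $\mathbb R^{1+d}$. Let $a_n$ be the advice received by $v$ that covers its block $n$. At the root, $a_n=(1,0)$. Define a linear map $\Phi_n$ as follows. The vector $\Phi_nx$ has one slot for each dyadic interval in $[1,2^M]$. The slot holds $(\langle a_n,x\rangle,x)$ if the interval contains block $n$, and zero otherwise. Put $\rho=1/((h+1)\sqrt{M+1})$. A *learner* is an instance of the comparator-adaptive algorithm on the unit ball from Lemma 9.

> **Algorithm 1, at node $v$.**
>
> 1. Let $x_n$ be the sum of the accepted reports from the children for their blocks inside block $n$. At a leaf, $x_n$ is the sum of the vectors $\xi_t$, defined below, over its activations in block $n$.
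> 2. Keep the *ledger* $Z_n=\sum_{i\le n}\Phi_ix_i$. Let $\sigma$ be the first block with $\|Z_\sigma\|>B_v$, or $\infty$ if there is none.
> 3. In blocks $n\le\sigma+1$ the node is *attached*. It reports $x_n$ and advises $a_n'=a_n+\rho\,\Phi_n^\top\theta_n$, where $\theta_n$ comes from a learner with inputs $\Phi_ix_i$.
> 4. In blocks $n\ge\sigma+2$ the node is *detached*. It reports $0$. Its advice $a_n'$ comes from a new learner with inputs $x_{\sigma+2},x_{\sigma+3},\dots$
> 5. For each child $c$, recompute the ledger of $c$ from the advice sent and the reports received. Accept exactly the reports that precede the first block in which its norm exceeds $2B_c$.

An active leaf whose own advice is $a_n'=(a^0,\bar a)$ forms $\tilde w_t=a^0y_t+\bar a$ and outputs the projection $w_t$ of $\tilde w_t$ onto $\mathcal W$. Let $\nu_t$ be the unit vector along $\tilde w_t-w_t$, or zero if the two coincide. The leaf sets
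$$\tilde g_t=g_t-\min\{0,\langle g_t,\nu_t\rangle\}\,\nu_t,\qquad \xi_t=(\langle y_t,\tilde g_t\rangle,\tilde g_t).$$
It hands back $g_t'=\tilde g_t$ if it and all its ancestors are attached in round $t$, and $g_t'=0$ otherwise. One bit sent with the advice tells it which case holds.

**Theorem 1.** *There is a threshold $\beta_0\lesssim1$ such that the following holds for $\beta_0\le\beta\le T$. Let $\mathcal P$ be a subtree that contains the root $r$, whose hosts follow the protocol and whose channels are correct. Let $S$ be the sum of $\tau_c$ over the nodes $c\notin\mathcal P$ with a parent in $\mathcal P$. Sum over the $T_{\mathcal P}$ rounds whose active leaf belongs to $\mathcal P$. Then, for every $u\in\mathcal W$,*
$$\sum_t\langle w_t-u,g_t\rangle\le\min\Big\{\sum_t\langle y_t-u,g_t'\rangle,\ 3B_r\Big\}+\mathrm{Err},$$
*where*
$$\mathrm{Err}\lesssim\frac{|\mathcal P|}N+\beta S+\mathbb 1\{u\ne0\}\frac{T_{\mathcal P}}\beta .$$

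The proof is in Appendix A. The essential point is that $\mathrm{Err}$ involves the credits of the boundary nodes only, however many honest nodes detach.

The ledger serves three purposes. Its largest slot determines the regret that a child adds to its parent's account, for all comparators at once. Its other slots bound the quadratic variation of the child's reports at every coarser time scale, which protects all ancestors against bursts of false gradients. Finally, step 3 bets on the ledger. An honest node whose ledger reaches $B_v$ wins about $\rho B_v$, less its learning cost, and this gain pays for step 4.

## 3 Learning on Every Honest Subgraph

**Theorem 2.** *For every $\mathcal G$, $\mathcal W$ and $T$ there is a deterministic protocol such that, in every execution, every honest subgraph $H$ satisfies*
$$R_H(u)\lesssim\sqrt{\kappa_{f(H)}(H)\,T_H}\qquad\text{for all }u\in\mathcal W.$$

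We reduce this theorem to a statement about graphs.

**Hierarchies.** A *hierarchy* is a rooted forest whose leaves are the $N$ agents. Nodes have levels in $\{0,\dots,h\}$. Leaves have level $h$, and the level of a parent is one less than that of its children. Each node $C$ has a host and a weight $\tau_C$.

*Layer $i$* runs Algorithm 1 on the subtree of every node of level $i$. It has its own channels, and it gives each node $C$ a delay of at most $\tau_C$. The active agent chains the layers to which it belongs. The first gets the suggestion $0$, each output is the suggestion for the next layer, and layer $h$ makes the prediction. Gradients are handed back in the reverse order.

For every connected subgraph $H$, a hierarchy also designates some of its edges as *broken*. Removing them splits the forest into *pieces*. We require the following.

> **(P)** If a piece contains a leaf that is an agent of $H$, then all its hosts are in $H$. If in addition $H$ is honest, the channels inside that piece are correct in every layer $i$ that is at least the level of its top node.

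Let $\mathrm{cut}(H)$ be the sum of $\tau_C$ over the nodes $C$ whose edge to their parent is broken. Let $\mathrm{top}(H)$ be the sum of $\tau_C$ over the roots $C$ whose piece contains an agent of $H$. We call a finitely supported distribution over hierarchies *$\lambda$-safe* if
$$\mathbb E\,\mathrm{cut}(H)\lesssim\lambda\,(f(H)+1)\qquad\text{for every connected }H.$$
It *serves* $H$ if also $\mathbb E\,\mathrm{top}(H)\lesssim\lambda\,(f(H)+1)$.

**Lemma 3.** *Suppose a $\lambda$-safe distribution is given for each of $O(\ln2NT)$ values of $\lambda$. Then one deterministic protocol guarantees*
$$R_H(u)\lesssim\sqrt{\lambda\,(f(H)+1)\,T_H}$$
*for all $u\in\mathcal W$, whenever $H$ is honest, the distribution for $\lambda$ serves $H$, and $\lambda(f(H)+1)\ge1$.*

**Choosing the Hierarchies.** We first need to know that $\kappa_m$ grows at most linearly in $m$.

**Lemma 4.** *For every graph $H$ and all integers $m,f\ge0$,*
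$$\kappa_m(H)\le\Big(1+\frac{6m}{f+1}\Big)\kappa_f(H).$$

**Theorem 5.** *For every $\lambda\ge N^{-2}$ there is a $\lambda$-safe distribution that serves every connected $H$ with $\kappa_{f(H)}(H)\le\lambda(f(H)+1)$.*

These three results are proved in Appendix B. The difficulty in Theorem 5 is that paths which are unlikely to meet a fault may be much longer than the delay we can afford. We give each edge of the hierarchy such a *reference path*, but we never wait for a message to traverse it. The path only certifies that the two hosts stay connected when both the true faults and a rival set of suspected faults are deleted. Distances after such deletions are controlled by $\kappa$.

A second difficulty is that a child may not be slower than its parent, so a cluster may have to use the channels of a faster ancestor. If that ancestor contains too many faults, a later layer takes over.

*Proof of Theorem 2.* Apply Lemma 3 and Theorem 5 with all powers of two $\lambda\in[N^{-2},2N]$. For any $H$, the ratio $\kappa_{f(H)}(H)/(f(H)+1)$ lies in $[N^{-2},N]$. Take the least $\lambda$ that is at least this ratio. ∎

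The protocol can also be wrapped around any other one. If there are no faults, this adds only $\tilde O(1)$ to the total linearized loss (see the end of the proof of Lemma 3). In particular, (1) can be retained alongside (2).

## 4 Optimality and Short Messages

**Lower Bounds.** Theorem 2 gives the minimax rate on every graph.

**Theorem 6 (Minimax Regret).** *Let $F$ be a set of at most $f$ links that includes every corrupted link and every link between a Byzantine agent and one that follows the protocol. Let $H_1,H_2,\dots$ be the honest components of $\mathcal G-F$. The protocol of Theorem 2 satisfies*
$$\sum_jR_{H_j}(u_j)\lesssim\min\big\{T,\sqrt{\kappa_f(\mathcal G)T}\big\}\qquad\text{for all }u_1,u_2,\ldots\in\mathcal W.$$
*Conversely, let $\mathcal W$ be the unit ball. There are a set of at most $f$ links, an activation sequence and a distribution over linear losses such that, when these links are cut, every protocol has*
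$$\mathbb E\max_{u\in\mathcal W}R_{\mathcal G}(u)\ge\tfrac13\min\big\{T,\sqrt{\kappa_f(\mathcal G)T}\big\}.$$
*This holds even for randomized protocols that know the cut links and the activations in advance.*

In a graph of maximum degree $\Delta$, the theorem covers $k$ Byzantine agents by taking $f=\Delta k$. With unbounded degrees it is necessary to count links, because a lying agent can be far worse than a missing one.

**Proposition 7.** *Let $\mathcal G$ be the complete bipartite graph $K_{2,T}$, and let $\mathcal W$ be the unit ball. Against any protocol, one Byzantine agent can force the others to suffer expected joint regret at least $T$.*

Here the honest agents form a subgraph of diameter at most $2$. So the proposition also shows that $\kappa_{f(H)}(H)$ cannot be replaced by $1+D(H)$ in Theorem 2. Both proofs are in Appendix D.

**Messages of $b$ Bits.** The protocol of Theorem 2 sends copies along exponentially many paths. On a spanning tree, an explicit construction works for any bandwidth.

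**Theorem 8.** *Fix a spanning tree $\mathcal T$ of $\mathcal G$ and an integer $b\ge1$. There is a deterministic protocol that sends at most $b$ bits per round in each direction of each link of $\mathcal T$, and under which every honest subtree $H$ of $\mathcal T$ satisfies*
$$R_H(u)\lesssim\sqrt{\Big(\kappa_f(H)+(f+1)\frac db\Big)T_H}\qquad\text{for all }u\in\mathcal W.$$
*Here $f$ is the number of links of $\mathcal T$ in $\partial H$.*

The proof is in Appendix C. Summing over components as in Theorem 6, the joint regret with $f$ corrupted links is
$$\tilde O\Big(\sqrt{\big(\kappa_f(\mathcal T)+(f+1)d/b\big)T}\Big).$$
This is the minimax rate when $\mathcal G$ is a tree and $b\ge d$. For a breadth-first tree of any graph, Lemma 4 bounds it by $\tilde O(\sqrt{(f+1)(D(\mathcal G)+d/b)T})$. The case $f=0$ does not conflict with the lower bounds of van der Hoeven et al. (2022), which concern protocols that encode and forward each gradient separately.

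## 5 Conclusion

Up to polylogarithmic factors, $f$ corrupted links cost a network as much joint regret as the worst $f$ cut links, and one protocol protects all honest subgraphs at once. Our protocols assume a known graph and a bounded domain. On general graphs the optimal protocol is not efficient, since it uses long messages and a distribution obtained from the minimax theorem. We leave open whether (3) can be attained on every graph with $\tilde O(d)$ bits per message. We also leave open the minimax rate for $k$ Byzantine agents in graphs of unbounded degree.

## A Details of Section 2

**Lemma 9.** *For every $G\ge1$ and every dimension there is a deterministic algorithm that chooses $\theta_n$ in the unit ball as a function of $z_1,\dots,z_{n-2}$ and has the following property. If $K\ge0$ and $\|z_n\|\le G+K$ for all $n\le m$, then for all $\|\theta\|\le1$,*
$$\sum_{n\le m}\langle\theta_n-\theta,z_n\rangle\le\Gamma\bigg(\frac1N+K+\|\theta\|\Big(G+\Big(\sum_{n\le m}\|z_n\|^2\Big)^{1/2}\Big)\bigg),$$
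*where $\Gamma=O(\ln^2(2Nm(G+K)))$. The algorithm does not know $K$ or $m$.*

*Proof.* Suppose first that there is no delay and that a bound $\bar G\ge1$ on the inputs is known. Cutkosky and Orabona (2018, Theorems 1–3) give an algorithm on the unit ball whose regret at every time $m$ is
$$O\bigg(\frac1N+\|\theta\|\ln(2Nm\bar G)\Big(\bar G+\Big(\sum_{n\le m}\|z_n\|^2\Big)^{1/2}\Big)\bigg).$$
Start it with $\bar G=2G$. Whenever $\|z_n\|>\bar G$, discard $z_n$ and restart with $\bar G=2\|z_n\|$. If this never happens, the claim is immediate. Otherwise $K>G$, so all inputs have norm at most $2K$ and $\bar G\le4K$. There are then at most $\log_2(4K)$ restarts. The discarded inputs grow geometrically and contribute at most $8K$ to the regret. Adding the bounds for the runs gives the claim. To handle the delay, run separate copies on the odd and the even indices. ∎

### Proof of Theorem 1

Put $A=6\sqrt{M+1}$. The learners in steps 3 and 4 use $G=2AL_v$ and $G=2L_v$ respectively. Missing or malformed messages are read as zero. For the analysis, we continue the game with zero gradients until all blocks in $[1,2^M]$ have been reported. We define the accepted reports of the root by the rule in step 5.

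**Timing.** Let $\delta_v$ be $\tau_v$ times the height of $v$. Node $v$ sends its advice $\delta_v$ rounds before the first round of a block, and its report $\delta_v$ rounds after the last round. Every child $c$ has $\delta_c+\tau_v\le\delta_v$, so all messages arrive in time. Since $2\delta_v\le L_v$, the node knows $x_1,\dots,x_{n-2}$ when it advises on block $n$. In particular it knows whether $\sigma\le n-2$. Advice due before round 1 depends on no data and is computed locally.

**Size of the advice.** We have $\|\Phi_n\|\le\sqrt{M+1}\,(1+\|a_n\|)$. Hence an attached node has
$$1+\|a_n'\|\le\Big(1+\frac1{h+1}\Big)(1+\|a_n\|),$$
while a detached node has $\|a_n'\|\le1$. A path from the root has at most $h+1$ nodes. So all advice in $\mathcal P$ has norm at most $2e-1<5$, and $\|\Phi_n\|\le A$ throughout $\mathcal P$.

**Size of the reports.** Call $c$ a *boundary node* if $c\notin\mathcal P$ and its parent is in $\mathcal P$. For $v\in\mathcal P$, let $K_v$ be the sum of $2B_c$ over the boundary nodes below $v$. Let $T_v$ count the activations of the agents in $\mathcal P$ at or below $v$.

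What a parent accepts from a child in $\mathcal P$ is an initial segment of the child's sequence $x_1,x_2,\dots$, followed by zeros. By induction, $x_n$ at $v$ is therefore a sum of two kinds of terms.

- The first is a sum of vectors $\xi_t$ for distinct rounds of block $n$ that are counted in $T_v$. There are at most $L_v$ of them, each of norm at most $2$.
- The second, one for each boundary node $c$ below $v$, is the sum of the accepted reports of $c$ that lie in block $n$ and precede a cutoff. The cutoff does not depend on $n$.

The blocks of $v$ are dyadic intervals at least as long as those of $c$. So, as $n$ varies, the terms from $c$ are parts of distinct slots of the recomputed ledger of $c$ at the cutoff. That ledger has norm at most $2B_c$. The triangle inequality gives
$$\|x_n\|\le2L_v+K_v,\qquad\Big(\sum_n\|x_n\|^2\Big)^{1/2}\le2\sqrt{L_vT_v}+K_v.\tag{4}$$
Since $\beta\le T$, all these quantities are polynomial in $NT$. Hence Lemma 9 applies to all learners in $\mathcal P$ with a common $\Gamma\lesssim1$ that does not depend on $\beta$.

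**Accounting.** Let $\bar u=(0,u)$. For $v\in\mathcal P$ define $\mathrm{Reg}_v=\sum_n\langle a_n'-\bar u,x_n\rangle$. For $v$ in $\mathcal P$ or on its boundary, let $\mathrm{Acc}_v$ be the sum of $\langle a_n-\bar u,\text{report}_n\rangle$ over its accepted reports, as recorded by the parent. This is the inner product of $(1,-\bar u)$ with the largest slot of an accepted ledger. Therefore
$$|\mathrm{Acc}_v|\le2\sqrt2\,B_v\le3B_v.\tag{5}$$

By the definition of $\tilde g_t$, we have $\|\tilde g_t\|\le1$ and $\langle\tilde w_t-w_t,\tilde g_t\rangle\ge0$. Projection gives $\langle w_t-u,\nu_t\rangle\ge0$, and hence $\langle w_t-u,\tilde g_t-g_t\rangle\ge0$. So
$$\langle w_t-u,g_t\rangle\le\langle\tilde w_t-u,\tilde g_t\rangle=\langle a_n'-\bar u,\xi_t\rangle,\tag{6}$$
where $a_n'$ is the active leaf's own advice. For an internal node $v\in\mathcal P$, step 1 shows that $\mathrm{Reg}_v$ is the sum of $\mathrm{Acc}_c$ over its children. With $\Delta_v=\mathrm{Reg}_v-\mathrm{Acc}_v$, summing over $\mathcal P$ gives
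$$\sum_t\langle w_t-u,g_t\rangle\le\mathrm{Acc}_r+\sum_{v\in\mathcal P}\Delta_v-\sum_{c\text{ boundary}}\mathrm{Acc}_c.\tag{7}$$

**One node.** Fix $v\in\mathcal P$. It agrees with its parent on the ledger up to block $\sigma+1$, so all its reports before block $\sigma$ are accepted. Thus
$$\Delta_v=\rho\sum_{n\le\sigma+1}\langle\theta_n,\Phi_nx_n\rangle+\sum_{\substack{n\in\{\sigma,\sigma+1\}\\\text{rejected}}}\langle a_n-\bar u,x_n\rangle+\sum_{n\ge\sigma+2}\langle a_n'-\bar u,x_n\rangle.\tag{8}$$

Assume $\beta\ge6A$. If $K_v\le L_v$, then by (4) the ledger has norm at most $B_v+6AL_v\le2B_v$ through block $\sigma+1$, and nothing is rejected. If $K_v>L_v$, then $\|x_n\|\le3K_v$ and the middle sum in (8) is at most $36K_v$.

Suppose that $u=0$ or that the last sum is empty. Apply Lemma 9 with comparator $0$, taking $K=AK_v$ for the first learner and $K=K_v$ for the second. This gives $\Delta_v\lesssim1/N+K_v$.

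Otherwise the node detaches, and
$$\|Z_{\sigma+1}\|\ge B_v-A(2L_v+K_v).$$
For the first learner, use a unit comparator $\theta$ with $\langle\theta,Z_{\sigma+1}\rangle=-\|Z_{\sigma+1}\|$. For the second, use $\bar u$. By (4), Lemma 9 and $\rho A\le3$,
$$\Delta_v\le-\rho\beta L_v+\Gamma'\Big(\frac1N+K_v+L_v+\sqrt{L_vT_v}\Big)$$
with $\Gamma'=O(\Gamma)$. Set $\beta_0=\lceil\max\{6A,2\Gamma'/\rho\}\rceil$. For $\beta\ge\beta_0$ we have
$$\Gamma'L_v\le\frac{\rho\beta L_v}2,\qquad\Gamma'\sqrt{L_vT_v}\le\frac{\rho\beta L_v}2+\frac{\Gamma'^2T_v}{2\rho\beta}.$$
In all cases, therefore,
$$\Delta_v\lesssim\frac1N+K_v+\mathbb 1\{u\ne0\}\frac{T_v}\beta.$$
Now $\sum_vT_v\le(h+1)T_{\mathcal P}$ and $\sum_vK_v\le(h+1)K_r\lesssim\beta S$. By (5) and (7), we obtain $\sum_t\langle w_t-u,g_t\rangle\le\mathrm{Acc}_r+\mathrm{Err}$.

**The root.** By (5), $\mathrm{Acc}_r\le3B_r$. This is the second term of the minimum.

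For the first term, write $\mathrm{Acc}_r=\langle(1,-u),X\rangle$, where $X$ is the sum of the root's accepted reports. Let $X'$ be the sum of $\xi_t$ over the rounds of $\mathcal P$ in which the active leaf and all its ancestors are attached. Then $\langle(1,-u),X'\rangle=\sum_t\langle y_t-u,g_t'\rangle$.

The vectors $X$ and $X'$ differ in two ways. First, $X$ includes reports from boundary nodes, whose sum has norm at most $K_r$. Second, $X$ omits the vectors $\xi_t$ lost in rejected blocks. Such losses occur only at nodes with $K_v>L_v$, in at most two blocks each. Hence $\|X-X'\|\le K_r+4\sum_vK_v\lesssim\beta S$, which is absorbed in $\mathrm{Err}$. ∎

## B Details of Section 3

### B.1 Proof of Lemma 3

**One hierarchy.** Fix $\beta\in[\beta_0,T]$ and an honest $H$. Consider a piece that contains an agent of $H$, with top node $C$ at level $j$. By (P), all its agents are in $H$. For $i\ge j$, let $r_i$ be the linearized regret of layer $i$ on the rounds of this piece, computed with that layer's outputs and the gradients it receives.

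The nodes of the piece at levels $i$ and higher form subtrees, each containing a root of layer $i$. By (P), Theorem 1 applies to each of them. Let $\mathrm{Err}_i$ be the sum of their error terms. The first term of the minimum gives $r_i\le r_{i-1}+\mathrm{Err}_i$ for $i>j$. The second gives $r_j\le12h\beta\tau_C+\mathrm{Err}_j$. If $C$ is a root of the forest and $u=0$, the suggestions to layer $j$ are zero, and the first term gives $r_j\le\mathrm{Err}_j$.

If $C$ is not a root, then $\tau_C$ is counted in $\mathrm{cut}(H)$. The forest has at most $(h+1)N$ nodes. Summing over layers and pieces gives
$$\sum_{t:\,I_t\in H}\langle w_t-u,g_t\rangle\lesssim1+\beta\,\mathrm{cut}(H)+\mathbb 1\{u\ne0\}\Big(\beta\,\mathrm{top}(H)+\frac{T_H}\beta\Big).\tag{9}$$

Given a distribution, run all hierarchies in its support on the same gradients and output the mean prediction. This is deterministic. By linearity it satisfies (9) with $\mathrm{cut}$ and $\mathrm{top}$ replaced by their expectations.

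**Combining the parameters.** List all pairs $(\lambda,\beta)$ with $\beta\in\{\beta_0,2\beta_0,4\beta_0,\dots\}$ and $\beta\le T$, in nonincreasing order of $\lambda\beta$. For each pair, run the protocol above on the domain
$$\mathcal W^+=\{(\alpha,\alpha w)/\sqrt2:\ \alpha\in[0,1],\ w\in\mathcal W\}.$$
This set is closed and convex, contains $0$, and lies in the unit ball.

Start from $y_t^0=0$. If instance $k$ outputs $v_t^k=(\alpha,z)/\sqrt2$, set $y_t^k=(1-\alpha)y_t^{k-1}+z\in\mathcal W$. Predict the last $y_t^k$. Give instance $k$ the gradient $g_t^k=(-\langle y_t^{k-1},g_t\rangle,g_t)/\sqrt2$, which has norm at most $1$. With $u^+=(1,u)/\sqrt2$,
$$2\langle v_t^k,g_t^k\rangle=\langle y_t^k-y_t^{k-1},g_t\rangle,\qquad2\langle u^+,g_t^k\rangle=\langle u-y_t^{k-1},g_t\rangle.$$
Consequently, for every $k$,
$$\langle w_t-u,g_t\rangle=2\langle v_t^k-u^+,g_t^k\rangle+2\sum_{k'>k}\langle v_t^{k'},g_t^{k'}\rangle.\tag{10}$$

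Suppose the distribution for $\lambda$ serves $H$, and put $\Lambda=\lambda(f(H)+1)\ge1$. If $T_H<\beta_0^2\Lambda$, the bound $R_H(u)\le2T_H$ suffices. Otherwise choose the instance $k=(\lambda,\beta)$ with $\beta\le\sqrt{T_H/\Lambda}<2\beta$. By (9), its regret on $H$ against $u^+$ is
$$\lesssim1+\beta\Lambda+T_H/\beta\lesssim\sqrt{\Lambda T_H}.$$
Every later instance $(\lambda',\beta')$ has regret against $0$ that is
$$\lesssim1+\lambda'\beta'(f(H)+1)\le1+\beta\Lambda.$$
There are $O(\ln^22NT)$ instances, so (10) and convexity of the losses prove the lemma. ∎

The proof allows $y_t^0$ to be the prediction of any other protocol that is fed the gradients $g_t$. In the hierarchies below, no edge is broken for $H=\mathcal G$. If there are no faults, (9) with comparator $0$ then gives $\sum_t\langle w_t-y_t^0,g_t\rangle\lesssim1$. This justifies the remark at the end of Section 3.

### B.2 Proof of Lemma 4

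Let $r=\kappa_f(H)$ and $|X|\le m$. Call a vertex set *heavy* if deleting from $H$ only those links of $X$ that touch it already makes $\kappa$ exceed $r$. A heavy set touches at least $f+1$ links of $X$. So a disjoint family of heavy sets has at most $2m/(f+1)$ members.

Consider a component of $H-X$ with diameter $D\ge2r$. Along a shortest path of length $D$, choose centers $2r+1$ apart, starting at one end. There are at least $(D+1)/(3r)$ of them, and their balls of radius $r$ in $H-X$ are disjoint. Each ball contains a vertex at distance exactly $r$ from its center. After deleting only the links of $X$ that touch the ball, no path of length at most $r$ from the center uses a link of $X$. That distance therefore remains $r$, and the ball is heavy.

Every other component contributes at most $2r$ to $\kappa(H-X)$. Group these components greedily into sets with total contribution in $(r,3r]$, leaving a remainder of at most $r$. Each group is heavy, because its components remain components when only the links of $X$ touching it are deleted. Altogether,
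$$\kappa(H-X)\le3r\cdot\frac{2m}{f+1}+r.\qquad∎$$

### B.3 Proof of Theorem 5

**A finite class of hierarchies.** Let $h=\lceil3\log_2N\rceil$. Nodes are sets of agents, called clusters, and the children of a cluster partition it. Write $E(C)$ for the links of the induced graph $\mathcal G[C]$. Each cluster $C$ has a host in $C$ and an integer *budget* $k_C\in[0,2^h]$. Each edge $e$ has a reference path $\pi_e$, which is a simple path between its two hosts inside the parent cluster.

Leaves have weight $1$. For any other cluster, define
$$\tau_C=1+\max_{e,X}\ \big(\text{distance between the ends of }\pi_e\text{ in }\mathcal G[C]-X\big).\tag{11}$$
Here $e$ ranges over the edges of the subtree of $C$, and $X$ over the subsets of $E(C)\setminus\pi_e$ of size at most $2k_C$. Since $\pi_e$ survives the deletion, $\tau_C\le N$.

In layer $i$, let $C'$ minimize $\tau_{C'}$ among $C$ and its ancestors of level at least $i$. Give $C$ the delay $\tau_{C'}$. These delays do not increase from parent to child.

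The channel on an edge $e$ from $C$ to a child works as follows, in either direction. The sender sends a copy of its message along every simple path in $\mathcal G[C']$ to the receiver that has length less than $\tau_{C'}$. Each copy has its own slot on each link of its path. The receiver takes the first set $X\subseteq E(C')\setminus\pi_e$ with $|X|\le k_{C'}$ for which all copies on paths avoiding $X$ agree. It outputs their common value, or zero if there is no such $X$.

Given $H$, call $C$ *overloaded* if $|\partial H\cap E(C)|>k_C$. An edge $e$ is broken if $\pi_e$ meets $\partial H$ or if one of the two clusters it joins is overloaded.

**Property (P).** A path that has a vertex in $H$ and avoids $\partial H$ lies in $H$. This proves the claim about hosts.

Now let $H$ be honest. Consider an edge $e$ of such a piece, in a layer $i$ that is at least the level of the top of the piece. The cluster $C'$ used by its channel belongs to the piece and is incident to an unbroken edge. So $C'$ is not overloaded. The set $X_0=\partial H\cap E(C')$ therefore passes the receiver's test, since all paths avoiding $X_0$ carry the true message. For any $X$ that passes the test, (11) provides a path of length less than $\tau_{C'}$ that avoids $X\cup X_0$. Hence the output is the true message.

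**Duality.** Call $H$ *good* if $\kappa_{f(H)}(H)\le\lambda(f(H)+1)$. Consider the finite game in which one player picks a hierarchy, the other picks a connected subgraph $H$, and the payoff is
$$\frac{\mathrm{cut}(H)+\mathbb 1\{H\text{ good}\}\,\mathrm{top}(H)}{f(H)+1}.$$
We show that its value is $O(\lambda\ln^22N)$, which proves the theorem. By the minimax theorem, it suffices to take a measure $\mu$ on connected subgraphs with $\sum_H\mu(H)(f(H)+1)=1$ and to find one hierarchy with
$$\sum_H\mu(H)\big(\mathrm{cut}(H)+\mathbb 1\{H\text{ good}\}\,\mathrm{top}(H)\big)=O(\lambda\ln^22N).\tag{12}$$

Give each link $l$ the length $q(l)=\mu\{H:l\in\partial H\}$. These lengths sum to at most $1$. For an agent $x$, put $\omega(x)=\mu\{H\text{ good}:x\in H\}\le1$. For any path $\pi$ containing $x$ and $y$,
$$\omega(y)\ge\mu\{H\text{ good}:\pi\subseteq H\}\ge\omega(x)-q(\pi).\tag{13}$$

**Construction.** We use region growing (Garg et al., 1996) in the following form. Take a graph with at most $N$ vertices and nonnegative link lengths of total $Q$, and let $p>0$. Its vertices can be partitioned into clusters such that at most $2\ln(N+1)Q/p$ links join different clusters. Moreover, each cluster has a center that reaches all its members by paths of length at most $p$ inside the cluster.

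For completeness, we recall the proof. If $Q=0$, take the components. Otherwise, let the volume of a ball be $Q/N$ plus the length of the links and parts of links that it covers. Its derivative in the radius is at least the number of links leaving the ball, and the volume can grow by a factor of at most $N+1$. So at some radius at most $p$, the number of leaving links is at most $\ln(N+1)/p$ times the volume. Remove that ball and repeat. The volumes sum to at most $2Q$.

Put $p_j=2^{-j}$. For $j=0,\dots,h-1$, apply region growing with radius $p_j$ inside each cluster of the previous level, starting from $\mathcal G$. Level $h$ consists of the singletons. For $j<h$, at most $4\ln(N+1)/p_j$ links join different clusters of level $j$.

Use the centers as hosts, and use $q$-shortest paths inside the parent clusters as reference paths. Give a cluster $C$ of level $j$ the budget $k_C=\lfloor q(E(C))/p_j\rfloor$. By Markov's inequality, $C$ is overloaded with $\mu$-measure at most $p_j$.

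Keep all clusters of level $h$. Keep a cluster of level $j<h$ if $\omega\ge2p_j$ at all its agents. Descendants of kept clusters are kept, and no cluster of level $0$ is kept. The kept clusters form our hierarchy.

**Bounding the cost.** Let $C$ be kept and have level $j$. If its parent is kept, the edge between them is broken with measure at most $p_{j-1}+p_{j-1}+p_j=5p_j$.

If its parent is not kept, that parent contains an agent $x$ with $\omega(x)<2p_{j-1}$. The host of $C$ is within $q$-distance $2p_{j-1}$ of $x$. By (13), $\omega$ is at most $8p_j$ at this host. The root $C$ counts toward $\mathrm{top}(H)$ only if its host is in $H$.

So the left side of (12) is at most
$$8\sum_jp_j\sum_{C\text{ kept, level }j}\tau_C.\tag{14}$$
At level $h$ we have $p_hN\le N^{-2}\le\lambda$.

Fix $j<h$, and let $C$ range over the kept clusters of level $j$. Let the path $\pi_C$ and the set $X_C$ attain the maximum in (11). Then $q(\pi_C)\le p_j$, so (13) gives
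$$\mu\{H\text{ good}:\pi_C\subseteq H\}\ge p_j.\tag{15}$$
Let $m_C$ be $|X_C|$ plus the number of links leaving $C$. By construction,
$$p_j\sum_Cm_C\le2+8\ln(N+1).\tag{16}$$

Take a good $H$ and any family $\mathcal S$ of these clusters with $\pi_C\subseteq H$. For each $C\in\mathcal S$, delete from $H$ the links in $X_C$ and the links leaving $C$. This deletes at most $m=\sum_{C\in\mathcal S}m_C$ links. The paths $\pi_C$ survive and lie in distinct components. The component of $\pi_C$ is a subgraph of $\mathcal G[C]-X_C$, so its diameter is at least $\tau_C-1$. By Lemma 4 and goodness,
$$\sum_{C\in\mathcal S}\tau_C\le\kappa_m(H)\le\lambda(f(H)+1)+6\lambda\sum_{C\in\mathcal S}m_C.$$
Since $\mathcal S$ was arbitrary, every good $H$ satisfies
$$\sum_C\mathbb 1\{\pi_C\subseteq H\}\,(\tau_C-6\lambda m_C)_+\le\lambda(f(H)+1).$$
Integrating over good $H$ and using (15), we get $p_j\sum_C(\tau_C-6\lambda m_C)_+\le\lambda$. With (16), this gives
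$$p_j\sum_C\tau_C\le\lambda\big(13+48\ln(N+1)\big).$$
Substituting in (14) proves (12). ∎

## C Details on Short Messages

We prove Theorem 8. Throughout this appendix the network is $\mathcal T$, so $\partial H$ and $f=f(H)$ refer to links of $\mathcal T$.

**Splitting the tree.** A tree with $m\ge2$ links can be split at a centroid into two subtrees that share one vertex and have at most $2m/3$ links each. A single link splits into its two endpoints. Apply these splits recursively to $\mathcal T$.

Assign all agents to the root, and pass each agent down to one child that contains it. Discard nodes with no assigned agent. Repeat single-vertex nodes as needed to put all leaves at a common level $h=O(\ln N)$. The subtrees at each level have disjoint sets of links. Host each node at any vertex of its subtree. A channel follows the path between the two hosts, which lies in the parent's subtree.

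**Encoding.** In Lemma 3, advice and reports lie in $\mathbb R^{d+2}$. Let every leaf round each $\xi_t$, and every node round its own advice, coordinatewise toward zero to multiples of $\gamma$. Norms do not increase, all reports lie exactly on the grid, and the two ends of a correct channel still compute the same ledger.

In the proof of Theorem 1, rounding the advice changes (8) by at most $\gamma\sqrt{d+2}\sum_n\|x_n\|$. Rounding $\xi_t$ changes (6), and the formula for $\langle(1,-u),X'\rangle$, by at most $6\gamma\sqrt{d+2}$ per round. By (4), taking $\gamma=(2dNT)^{-c}$ for a large constant $c$ makes these errors at most $1/N$ per node. So Theorem 1 still holds.

All messages inside $\mathcal P$ have norm polynomial in $NT$. They therefore fit in $O(d\ln2dNT)$ bits, that is, in $s\lesssim1+d/b$ packets of $b$ bits. A value outside the permitted range is sent as zero.

**Scheduling.** There are $O(h\ln^22T)$ choices of layer, $\lambda$ and $\beta$. For each choice, a link is used by at most $2h$ channels. So at most $J=O(h^2\ln^22T)$ directed channels use any link. Divide time into frames of $J$ rounds, and give each directed channel one round per frame on each link of its path.

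With pipelining, a channel from a node with subtree $U$ to a child takes at most $\tau_U=J(D(U)+s)$ rounds. Successive messages on a channel are at least $2Js$ rounds apart, so they do not overlap. We use $\tau_U$ both as the weight of $U$ and as its delay in all layers.

**The hierarchies.** For each power of two $\lambda\in[2s,T]$, keep the nodes with $D(U)+s\le\lambda$. They form a forest that contains all leaves. An edge is broken if the parent's subtree contains a link of $\partial H$. A subtree that meets $H$ and has no such link lies in $H$, so (P) holds.

Each link lies in at most $h$ subtrees, and each node has at most two children. Hence $\mathrm{cut}(H)\le2hfJ\lambda$, and this single hierarchy is $\lambda$-safe.

We claim that it serves $H$ if $\lambda\ge28\kappa_f(H)/(f+1)$. Apart from $\mathcal T$ itself, a root counted in $\mathrm{top}(H)$ has a parent $U$ that meets $H$ and satisfies $D(U)>\lambda/2$. At each level, at most $f$ such parents contain a link of $\partial H$, and the others lie in $H$.

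Suppose that $f+1$ of them, at one level, lie in $H$. Root $H$ anywhere. Each of these subtrees contains a descending path with more than $\lambda/4$ links, and these paths share no link. Delete the top link of each path. The remainders start at the top vertices of distinct components, and each of these components contributes more than $\lambda/4$ to $\kappa$. Thus
$$\kappa_{f+1}(H)>(f+1)\lambda/4\ge7\kappa_f(H),$$
contradicting Lemma 4. So there are at most $2f$ such parents per level, and $\mathrm{top}(H)\le(4hf+1)J\lambda$.

Finally, let $\lambda$ be the least power of two that is at least $\max\{2s,\,28\kappa_f(H)/(f+1)\}$. If $\lambda\le T$, Lemma 3 gives the theorem. Otherwise $R_H(u)\le2T_H\le2\sqrt{\lambda T_H}$ gives it directly. ∎

## D Lower Bounds and Examples

### D.1 Proof of Theorem 6

**Upper bound.** We have $\partial H_j\subseteq F$, so $\sum_jf(H_j)\le2f$. Delete $F$ together with a maximizing set of links inside each $H_j$. This shows that
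$$\sum_j\kappa_{f(H_j)}(H_j)\le\kappa_{3f}(\mathcal G)\le19\,\kappa_f(\mathcal G),$$
where the second inequality is Lemma 4. Theorem 2, Cauchy–Schwarz and the trivial bound $2T$ give the claim.

**Lower bound.** We adapt the block argument for delayed feedback (Weinberger and Ordentlich, 2002; van der Hoeven et al., 2022). Cut a set $X$ that attains $\kappa_f(\mathcal G)$. In each component of $\mathcal G-X$, take a shortest path $v_0,v_1,\dots$ that realizes the diameter, and list $v_0,v_2,v_4,\dots$ Concatenate these lists. The result has at least $\kappa_f(\mathcal G)/2$ agents. Truncate it to $T$ agents if it is longer, and call its length $m$.

Play $n=\lfloor T/m\rfloor\ge T/(2m)$ phases. In phase $i$, activate the listed agents in order, all with the loss $w\mapsto\epsilon_i\langle e_1,w\rangle$. The $\epsilon_i$ are independent uniform signs. Remaining rounds have zero loss.

Agents activated $k$ rounds apart within a phase are either disconnected or at distance $2k$. So each prediction is independent of the sign of its phase, and the expected loss is zero. By Khintchine's inequality, the expected regret is
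$$m\,\mathbb E\Big|\sum_{i\le n}\epsilon_i\Big|\ge m\sqrt{n/2}\ge\tfrac12\sqrt{mT}\ge\tfrac13\min\big\{T,\sqrt{\kappa_f(\mathcal G)T}\big\}.\qquad∎$$

### D.2 Proof of Proposition 7

We use a simulation argument in the style of Fischer et al. (1986). Call the two agents on one side *hubs*, and activate the other $T$ agents in order. Consider the following system. Until its activation, agent $t$ is linked to both hubs. After it predicts $w_t$, it is duplicated. One copy observes $e_1$ and keeps only its link to hub 1. The other observes $-e_1$ and keeps only its link to hub 2.

This system is a valid execution in which all gradients are $e_1$ and hub 2 is Byzantine. That hub simulates the second copies and sends nothing to the agents already activated. By symmetry, it is also a valid execution in which all gradients are $-e_1$ and hub 1 is Byzantine. With linear losses, the regrets in these two executions are $T+\sum_t\langle w_t,e_1\rangle$ and $T-\sum_t\langle w_t,e_1\rangle$. One of them has expectation at least $T$. ∎

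### D.3 The Examples

The first row of the table follows from Lemma 4 and $\kappa_0=D+1$. For the second row, cut $f$ of the paths at their common end. The lower bounds for the grid and the complete graph follow from $\kappa_f\ge\kappa_0$ and from isolating single agents.

In the complete graph, any two agents are joined by $N-1$ link-disjoint paths of length at most $2$. Thus $\kappa_{N-2}\le3$, and Lemma 4 gives $\kappa_f=O(1+f/N)$.

In the grid, mark the links on the outer boundary and on every unit square that has a deleted link. At most $4n+8f$ links are marked. Let $C$ be a component with $m_C$ marked links, viewed as a plane graph. Every face of $C$ is either an intact unit square or has a connected boundary made of marked links. Applied to the outer face, this shows that the width and height of $C$ sum to at most $m_C$.

Any two agents of $C$ are therefore joined by a path of length at most $m_C$ in the full grid. Each excursion of this path outside $C$ crosses a single face, and it can be replaced by marked links on the boundary of that face. The resulting walk uses at most $2m_C$ distinct links, so $D(C)\le2m_C$. There are at most $f+1$ components, and hence $\kappa_f\le f+1+2(4n+8f)$.
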